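# On Lowering the Order of Weak Sharp Efficiency in Strongly Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bianchi, Kassay and Pini proved that the weakly efficient points of a multiobjective problem with Lipschitz and strongly monotone gradients are weak sharp of order two. We study when this order can be lowered, for unconstrained problems with $m$ strongly convex objectives on $\mathbb R^n$, each with global condition number at most $\kappa$. An order below two at a single point requires $m\ge n+1$. For $n+1\le m\le n+\sqrt n$, an order below two at every weakly efficient point requires $\kappa\ge m^{1/3}/3$. The exponent $1/3$ is optimal: we construct problems with $\kappa\le 90\,m^{1/3}$ in which every such point has order one. For $\kappa=1$, the least number of objectives that allows an order below two everywhere is $2^{n/2+O(\log n)}$.

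**Keywords** Weak sharp efficient point · Multiobjective optimization · Condition number · Critical cone · Lower bound

**Mathematics Subject Classification** 49J53 · 90C29 · 90C31 · 52A40

## 1 Introduction

Weak sharp minima, studied by Burke and Ferris [1], are minima at which the objective grows at least linearly with the distance from the solution set. Bednarczuk [2] considered a counterpart of arbitrary order $\beta>0$ for multiobjective problems, in which the distance is taken from the whole set of weakly efficient points. Conditions for related notions can be found in [3,4]. Linear growth has been established for linear and piecewise linear data (see [5,6]).

For strongly convex data, the known estimates are quadratic. Bianchi, Kassay and Pini [7, Theorem 4.1] obtained local weak sharp efficiency of order two from the metric regularity of the convex hull of the gradients. Their theorem applies, in particular, when all the gradients are Lipschitz and strongly monotone. Error bounds for merit functions under strong convexity are given in [8].

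We ask how far the order two in [7] can be improved. With one objective it cannot, since a function with Lipschitz gradient grows at most quadratically from its minimizer. With several objectives, the directions of slow growth may point into the efficient set, and then order one can occur.

We show that an order below two at every weakly efficient point forces a trade-off between the number $m$ of objectives and their condition number $\kappa$. On $\mathbb R^n$, it requires $m\ge n+1$ and

$$\kappa^{3/2}\ \ge\ \frac{m}{2\,(m-n+\sqrt{2m})}.$$

For $n+1\le m\le n+\sqrt n$, a matching construction shows that the threshold for $\kappa$ is of order $n^{1/3}$. At the other extreme, $\kappa=1$, we show that $2^{n/2}$ objectives are necessary, and that this number suffices up to a polynomial factor. We know of no earlier bounds of this kind.

The assumptions in [7] are local, and are relaxed for one of the objectives. Here the Lipschitz and monotonicity constants are global and are imposed on every objective. All our problems therefore satisfy the assumptions of [7] at each weakly efficient point.

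The paper is organized as follows. Section 2 fixes the setting and derives a lemma from a theorem of Ball and Prodromou. Section 3 relates the order at one point to the angles of the critical cone. The lower bounds are proved in Sect. 4, and Sect. 5 contains the construction attaining the exponent $1/3$.

## 2 Preliminaries and Notations

We use the Euclidean norm, and write $\Sigma_{m-1}$ for the unit simplex of $\mathbb R^m$. For $\kappa\ge1$, let $\mathcal S_\kappa$ be the class of differentiable functions on $\mathbb R^n$ whose gradient is strongly monotone with constant $1$ and Lipschitz with constant $\kappa$. Every $f\in\mathcal S_\kappa$ satisfies (see [9, Sect. 2.1])

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\kappa}\|\nabla f(y)-\nabla f(x)\|^2,\tag{1}$$

$$\big\|\nabla f(y)-\nabla f(x)-\tfrac{\kappa+1}2(y-x)\big\|\le\tfrac{\kappa-1}2\|y-x\|.\tag{2}$$

Given $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, put $\varphi(x,y):=\max_i\,(f_i(y)-f_i(x))$. The set $\mathrm{WE}_F$ of *weakly efficient points* consists of those $x$ with $\varphi(x,\cdot)\ge0$. Such a point is *locally weak sharp of order* $\beta>0$, written $x\in\mathrm{LWSE}^\beta_F$, iff there is $\alpha>0$ with

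$$\varphi(x,y)\ge\alpha\,d^\beta(y,\mathrm{WE}_F)\quad\text{for all }y\text{ near }x.\tag{3}$$

By [7, Proposition 4.2], this is equivalent to the local form of the definition in [2]. We are interested in the following property:

**(P)** Every $x\in\mathrm{WE}_F$ belongs to $\mathrm{LWSE}_F^\beta$ for some $\beta<2$, possibly depending on $x$.

We call $F$ *$\kappa$-conditioned* iff each $f_i$ is a positive multiple of a function in $\mathcal S_\kappa$. Positive factors affect neither $\mathrm{WE}_F$ nor $\mathrm{LWSE}^\beta_F$. Hence, until the end of Sect. 4, we assume that $f_i\in\mathcal S_\kappa$ for all $i$.

For $\lambda\in\Sigma_{m-1}$, put $f_\lambda:=\sum_i\lambda_if_i$. The set $\mathrm{WE}_F$ is compact and consists of the minimizers of the functions $f_\lambda$ (see [7], and [10] for its topology). Let $H_F(y):=\operatorname{conv}(\nabla f_1(y),\dots,\nabla f_m(y))$. The strong convexity of $f_\lambda$ gives, for $x\in\mathrm{WE}_F$ and all $y$,

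$$d(y,\mathrm{WE}_F)\le d(0,H_F(y)),\qquad \varphi(x,y)\ge\tfrac12\|y-x\|^2.\tag{4}$$

When $x\in\mathrm{WE}_F$ is fixed, we write $g_i:=\nabla f_i(x)$ and

$$\Lambda(x):=\Big\{\lambda\in\Sigma_{m-1}:\sum_i\lambda_ig_i=0\Big\},\qquad K(x):=\operatorname{cone}\{g_1,\dots,g_m\}.$$

The *critical cone* is $C(x):=\{v:\langle g_i,v\rangle\le0\ \forall i\}$. By Farkas' lemma, $-a\in K(x)$ if and only if $\langle a,u\rangle\ge0$ for all $u\in C(x)$.

We need the following theorem of Ball and Prodromou [11, Theorem 1.4]: if $\sum_iv_iv_i^{\top}=I$ and $A$ is positive semidefinite, then some $z$ satisfies $|\langle v_i,z\rangle|\le1$ for all $i$ and $\langle Az,z\rangle\ge\operatorname{tr}A$. The next lemma is a weighted variant of a consequence drawn in [12, Sect. 4].

**Lemma 2.1** *Let $g_1,\dots,g_m$ span $\mathbb R^n$, with $\|g_i\|\le G$, and let $c_1,\dots,c_m\ge0$. Then there is $p$ such that $|\langle g_i,p\rangle|\le c_i$ for all $i$, and*

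$$\sum_ic_i\le(m-n)\max_ic_i+G\sqrt m\,\|p\|.$$

*Proof* By compactness, it suffices to treat positive $c_i$. Put $b_i=g_i/c_i$ and $M=\sum_ib_ib_i^\top$. Apply the quoted theorem with $v_i=M^{-1/2}b_i$ and $A=M^{-1}$. Then $p=M^{-1/2}z$ satisfies the constraints, and

$$\|p\|^2\ge\operatorname{tr}M^{-1}=\sum_i\|M^{-1}b_i\|^2.$$

The numbers $s_i=\langle M^{-1}b_i,b_i\rangle$ lie in $[0,1]$ and have sum $n$, so $\sum_ic_i(1-s_i)\le(m-n)\max_ic_i$. Moreover, $\sum_ic_is_i\le G\sum_i\|M^{-1}b_i\|\le G\sqrt m\,\|p\|$. Adding the two estimates gives the assertion. □

## 3 Weak Sharp Efficiency of Order Less than Two

Fix $x\in\mathrm{WE}_F$. Since Hessians need not exist, we use limits of the second-order difference quotients

$$v\mapsto t^{-2}\big(f_i(x+tv)-f_i(x)-t\langle g_i,v\rangle\big).$$

These functions belong to $\mathcal S_\kappa$. By the Arzelà–Ascoli theorem, there are $t_k\downarrow0$ and $\phi_i\in\mathcal S_\kappa$, with $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$, such that

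$$\nabla f_i(x+t_kv)=g_i+t_k\nabla\phi_i(v)+o(t_k),\tag{5}$$

uniformly for bounded $v$. We set $\phi_\lambda:=\sum_i\lambda_i\phi_i$.

**Lemma 3.1** *For $v\in\mathbb R^n$, we have $d(x+t_kv,\mathrm{WE}_F)=o(t_k)$ if and only if $-\nabla\phi_\lambda(v)\in K(x)$ for some $\lambda\in\Lambda(x)$.*

*Proof* Suppose that $x+t_kv_k\in\mathrm{WE}_F$ with $v_k\to v$, and take $\lambda^k\in\Lambda(x+t_kv_k)$. Along a subsequence, $\lambda^k\to\lambda\in\Lambda(x)$. By (5), $t_k^{-1}\sum_i\lambda_i^kg_i\to-\nabla\phi_\lambda(v)$, and this limit lies in the closed cone $K(x)$.

Conversely, let $\nabla\phi_\lambda(v)+\sum_i\mu_ig_i=0$ with $\mu\ge0$. By (5),

$$\sum_i(\lambda_i+t_k\mu_i)\nabla f_i(x+t_kv)=o(t_k).$$

The weights have sum at least one, so (4) gives the conclusion. □

**Proposition 3.1** *Let $x\in\mathrm{LWSE}_F^\beta$ with $\beta<2$. Then, for every $v\in C(x)$, there is $\lambda\in\Lambda(x)$ such that*

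$$\langle\nabla\phi_\lambda(v),u\rangle\ge0,\qquad\forall u\in C(x).\tag{6}$$

*Moreover, $g_1,\dots,g_m$ span $\mathbb R^n$, and $m\ge n+1$.*

*Proof* For $v\in C(x)$ and $t>0$, we have $\varphi(x,x+tv)\le\kappa t^2\|v\|^2/2$. By (3), $d(x+tv,\mathrm{WE}_F)=O(t^{2/\beta})=o(t)$, and Lemma 3.1 yields (6).

If $v$ is orthogonal to every $g_i$, we may take $u=-v$ in (6), and strong monotonicity forces $v=0$. Thus the $g_i$ span $\mathbb R^n$. They are linearly dependent because $\Lambda(x)\ne\emptyset$, so $m\ge n+1$. □

We next give a sufficient condition for order one.

**Proposition 3.2** *Let $x\in\mathrm{WE}_F$ and $c\ge0$. Suppose that, for every sufficiently small $v\in C(x)$, there is $\lambda\in\Lambda(x)$ with $d(-\nabla f_\lambda(x+v),K(x))\le c\|v\|^2$. Then $x\in\mathrm{LWSE}_F^1$.*

*Proof* The projection of $-\nabla f_\lambda(x+v)$ onto $K(x)$ has norm at most $\kappa\|v\|$. By Carathéodory's theorem, it equals $\sum_i\mu_ig_i$ with $\mu\ge0$ and $\mu=O(\|v\|)$. Hence $\sum_i(\lambda_i+\mu_i)\nabla f_i(x+v)=O(\|v\|^2)$, and (4) gives $d(x+v,\mathrm{WE}_F)=O(\|v\|^2)$.

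Now let $y$ be near $x$, and let $v$ be the projection of $y-x$ onto $C(x)$. Since $\langle g_i,y-x\rangle\le\varphi(x,y)$ for all $i$, Hoffman's error bound [13] gives $\|y-x-v\|=O(\varphi(x,y))$. Also, $\|v\|^2\le\|y-x\|^2\le2\varphi(x,y)$. Therefore $d(y,\mathrm{WE}_F)=O(\varphi(x,y))$. □

For smoother data, the two conditions coincide.

**Theorem 3.1** *Let $F$ be $\kappa$-conditioned, and let the $f_i$ have Lipschitz Hessians near $x\in\mathrm{WE}_F$. The following are equivalent:*

(i) *$x\in\mathrm{LWSE}_F^\beta$ for some $\beta<2$;*

(ii) *for every $v\in C(x)$, there is $\lambda\in\Lambda(x)$ with $\langle\nabla^2f_\lambda(x)v,u\rangle\ge0$ for all $u\in C(x)$;*

(iii) *$x\in\mathrm{LWSE}_F^1$.*

*Proof* Here $\nabla\phi_\lambda(v)=\nabla^2f_\lambda(x)v$, so (i) implies (ii) by Proposition 3.1. For $\lambda\in\Lambda(x)$, we have $\nabla f_\lambda(x+v)=\nabla^2f_\lambda(x)v+O(\|v\|^2)$, so (ii) implies (iii) by Proposition 3.2. Clearly, (iii) implies (i). □

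In examples with $m=n+1$, we identify $\mathbb R^n$ with $E:=\{x\in\mathbb R^m:\sum_ix_i=0\}$. We denote by $e_i$ the unit vectors of $\mathbb R^m$, and by $\hat e_i$ their orthogonal projections onto $E$.

*Example 3.1* Let $f_i(x)=\frac12\|x\|^2+\frac m2x_i^2-x_i$ on $E$. Then $\nabla f_i(x)=x-s_i\hat e_i$, where $s_i=1-mx_i$. At the minimizer $x$ of $f_\lambda$, the product $s_i(1+m\lambda_i)$ does not depend on $i$, and it is positive because $\sum_is_i=m$. A vector $v\in E$ orthogonal to all the gradients has $v_i=\langle x,v\rangle/s_i$, so it vanishes.

Put $q_i=(1+m\lambda_i)/(2m)$. If $\lambda_j=0$, then $\langle\nabla f_i(x),e_j-q\rangle=-s_j\delta_{ij}$. Hence these vectors $e_j-q$ generate $C(x)$. For two distinct such indices $j,l$,

$$\langle\nabla^2f_\lambda(x)(e_j-q),e_l-q\rangle=2m\Big(\sum_iq_i^3-\frac1{2m^2}\Big)\ge\frac1m.$$

By Theorem 3.1, $\mathrm{LWSE}^1_F=\mathrm{WE}_F$. Thus $n+1$ quadratic objectives, with condition number $n+1$, can give order one everywhere.

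## 4 Application: Number of Objectives and Condition Number

Condition (6) says that the critical cone is not too wide. To obtain a lower bound, we find a weakly efficient point at which this cone must be wide.

**Theorem 4.1** *Let $F:\mathbb R^n\to\mathbb R^m$ be $\kappa$-conditioned and satisfy* (P). *Then $m\ge n+1$, and*

$$\kappa^{3/2}\ge\frac m{2\,(m-n+\sqrt{2m})}.\tag{7}$$

*In particular, $\kappa\ge m^{1/3}/3$ if $m\le n+\sqrt n$.*

*Proof* Let $x$ maximize $\bar f:=\frac1m\sum_if_i$ over $\mathrm{WE}_F$, and put $\ell=\nabla\bar f(x)$. We use the notation of Sect. 3 at this point. The minimizer $a_i$ of $f_i$ lies in $\mathrm{WE}_F$, so

$$0\ge\bar f(a_i)-\bar f(x)\ge\langle\ell,a_i-x\rangle+\tfrac12\|a_i-x\|^2.$$

Hence $\|a_i-x\|\le2\|\ell\|$ and $\|g_i\|\le G:=2\kappa\|\ell\|$. By Proposition 3.1, $m\ge n+1$ and the $g_i$ span $\mathbb R^n$. In particular, $\ell\ne0$.

We first find a critical direction along which $\bar f$ decreases quickly. Let $\Phi=\max_{\lambda\in\Lambda(x)}\phi_\lambda$, and let $w$ minimize the strongly convex function $\Phi+\langle\ell,\cdot\rangle$ over $C(x)$. By the optimality condition, there are $\lambda\in\Lambda(x)$ and $b\in K(x)$ with

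$$\phi_\lambda(w)=\Phi(w),\qquad\nabla\phi_\lambda(w)=-\ell-b,\qquad\langle b,w\rangle=0.$$

Let $v$ solve $\nabla\phi_\lambda(v)=-b$. By Lemma 3.1, $\mathrm{WE}_F$ contains points $x+t_kv+o(t_k)$, so the choice of $x$ gives $\langle\ell,v\rangle\le0$. By convexity and (1),

$$-\langle b,v\rangle\ge\phi_\lambda(v)\ge\Phi(w)-\langle\ell+b,v-w\rangle+\frac{\|\ell\|^2}{2\kappa}.$$

It follows that $-\langle\ell,w\rangle\ge\Phi(w)+\|\ell\|^2/(2\kappa)$, and so $w\ne0$. Put $\rho=\sqrt{2\Phi(w)}\ge\|w\|>0$. Then $-\langle\ell,w\rangle\ge\rho\|\ell\|/\sqrt\kappa$. The numbers $c_i=-\langle g_i,w\rangle$ therefore satisfy

$$0\le c_i\le G\rho,\qquad\sum_ic_i\ge\frac{m\,G\rho}{2\kappa^{3/2}}.\tag{8}$$

Take $p$ from Lemma 2.1. Both vectors $v^\pm=(w\pm p)/2$ lie in $C(x)$. Let $\lambda'\in\Lambda(x)$ be associated with $v^+$ by Proposition 3.1. Since $w=v^++v^-$,

$$\frac{\rho^2}2\ge\phi_{\lambda'}(w)\ge\phi_{\lambda'}(v^+)+\langle\nabla\phi_{\lambda'}(v^+),v^-\rangle+\frac{\|v^-\|^2}2\ge\frac{\|v^+\|^2+\|v^-\|^2}2\ge\frac{\|p\|^2}4.$$

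Thus $\|p\|\le\sqrt2\rho$, and Lemma 2.1 gives $\sum_ic_i\le G\rho\,(m-n+\sqrt{2m})$. Comparison with (8) proves (7).

If $m\le n+\sqrt n$, then (7) yields $\kappa^3\ge m/(2+2\sqrt2)^2\ge m/27$. □

When the objectives differ only by affine terms, an exponential bound holds. The proof counts the normal cones of a polytope by their volume. Lim and McCann [14] use this device in the opposite direction, to bound a number of vertices from above.

**Theorem 4.2** (i) *Let $f\in\mathcal S_\kappa$, and let $f_i-f$ be affine for every $i$. If $F$ satisfies* (P), *then $m\ge(1+1/\kappa)^{n/2}$. In particular, every $1$-conditioned $F$ satisfying* (P) *has $m\ge2^{n/2}$.*

(ii) *For $n\ge2$, there is a $1$-conditioned $F$ with $m=O(2^{n/2}n^{3/2}\log n)$ and $\mathrm{LWSE}_F^1=\mathrm{WE}_F$.*

*Proof* (i) Write $\nabla f_i=\nabla f-a_i$. The critical cone at the minimizer of $f_i$ is

$$C_i=\{v:\langle a_i,v\rangle\le\langle a_j,v\rangle\ \forall j\},$$

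and these cones cover $\mathbb R^n$. By (2) and (6), $\langle u,v\rangle\ge-\frac{\kappa-1}{\kappa+1}\|u\|\|v\|$ for $u,v\in C_i$. So the intersection of $C_i$ with the unit ball has diameter at most $2\sqrt{\kappa/(\kappa+1)}$. By the isodiametric inequality, it occupies at most the fraction $(\kappa/(\kappa+1))^{n/2}$ of the ball. The bound on $m$ follows. If $\kappa=1$, then (2) shows that every $f_i-\frac12\|\cdot\|^2$ is affine.

(ii) The unit sphere can be covered by $O(2^{n/2}n^{3/2}\log n)$ caps of angular radius $\pi/4$ (cf. [15]). Indeed, a cap of radius $\pi/4-1/n$ has normalized measure at least $c\,2^{-n/2}n^{-1/2}$, with $c>0$ absolute. By a union bound, the stated number of random caps of that radius covers an angular $1/n$-net of size $e^{O(n\log n)}$ with positive probability.

Let $a_i$ be the centres of the caps, and put $f_i(x)=\frac12\|x-a_i\|^2$. A weakly efficient point has the form $x=\sum_j\lambda_ja_j$. Fix $i$ with $\lambda_i>0$. For $v\in C(x)$, we have $\langle a_j,v\rangle\ge\langle x,v\rangle$ for all $j$, with equality for $j=i$. Hence, if $v\neq0$, the angle between $-v$ and $a_i$ is at most $\pi/4$. Consequently, $\langle u,v\rangle\ge0$ for all $u,v\in C(x)$, and Theorem 3.1 applies. □

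## 5 Optimality of the Exponent 1/3

In this section, $m=n+1$ and $r=m^{1/3}$, and all functions are defined on $E$. The construction has three parts. We first choose objectives whose efficient set $Q$ is a simplex with blunted corners. We then add curvature normal to $Q$ in a thin layer around it. Finally, we remove the added curvature in the directions $e_j-e_l$ wherever $x_j=x_l$. These last two steps make the critical cones satisfy the condition of Proposition 3.2.

A function or set is *symmetric* iff it is invariant under permutations of the coordinates. If a monotone map $A$ commutes with permutations, then

$$x_j\le x_l\ \Longrightarrow\ (Ax)_j\le(Ax)_l,\tag{9}$$

and the converse holds when $A$ is strongly monotone. To see this, compare $x$ with the point obtained by exchanging $x_j$ and $x_l$.

Let $b(s)=\min\{r/2,\ r(s-2)_+/4\}$. Let $\theta(s)$ be the average of $b(s+\tau)$ with respect to a smooth probability density supported in $0\le\tau\le1/r$. Then $\theta$ is smooth, and

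$$b\le\theta\le\min\{r/2,\ b+1/4\},\qquad0\le\theta'\le r/4,\qquad\theta'=0\ \text{ on }[4,\infty[.$$

Let $\Theta$ be a primitive of $\theta$, and define

$$f_i^0(z)=\tfrac12\|z\|^2-rz_i+\Theta\big(\tfrac12\|z\|^2+z_i\big),\qquad Q=\mathrm{WE}_{F^0}.$$

The function $\Gamma=(1+\theta)/(r-\theta)$ is nondecreasing, and $\Gamma\ge1/r$. Denote by $\theta_i,\gamma_i,\gamma_i'$ the values of $\theta,\Gamma,\Gamma'$ at $\frac12\|z\|^2+z_i$. Then

$$\nabla f_i^0(z)=(1+\theta_i)z-(r-\theta_i)\hat e_i=(r-\theta_i)(\gamma_iz-\hat e_i).\tag{10}$$

We also use the following smooth functions of $z$:

$$\sigma=\sum_i\gamma_i,\qquad q=\gamma/\sigma,\qquad u^l=e_l-q\in E,\qquad\Psi_l=\sum_i\gamma_i(z_i-z_l).$$

Finally, put $J(z)=\{l:\Psi_l(z)=1\}$.

**Lemma 5.1** (i) *$Q=\{z:\Psi_l(z)\le1\ \forall l\}$. For $z\in Q$, the set $J(z)$ is empty or consists of the indices of the smallest coordinates of $z$. If $z$ minimizes $f^0_\lambda$ and $\lambda_j=0$, then $j\in J(z)$.*

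(ii) *For $z\in Q$, the vectors $\nabla f_i^0(z)$ span $E$. For $j,l\in J(z)$,*

$$\langle\nabla f_i^0(z),u^j\rangle=-(r-\theta_j)\delta_{ij},\qquad\langle u^j,u^l\rangle\ge-1/m.$$

(iii) *$Q$ has positive reach. If $\nu$ is a unit outer normal to $Q$ at $z$, and $j\in J(z)$ satisfies $\nu_j=\min_{l\in J(z)}\nu_l$, then $-\langle\nu,u^j\rangle\ge r/(9m)$.*

*Proof* (i) By (10), $z\in Q$ if and only if some $\mu\ge0$ satisfies $\sum_i\mu_i\gamma_i=1$ and $\sum_i\mu_i\hat e_i=z$. Here $\mu_i$ is proportional to $\lambda_i(r-\theta_i)$. The second equation means that $\mu_i=z_i+t$ for some $t$. A suitable $t$ exists exactly when $\sum_i\gamma_i(z_i-\min_lz_l)\le1$. This sum is $\max_l\Psi_l(z)$, and the maximum is attained precisely at the smallest coordinates. If $\lambda_j=0$, then $t=-z_j$, so $\Psi_j(z)=1$.

(ii) If $v\in E$ is orthogonal to all the gradients, then $v_i=\gamma_i\langle z,v\rangle$. Summing over $i$ gives $\langle z,v\rangle=0$, so $v=0$.

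For $j\in J(z)$, we have $\langle z,u^j\rangle=-1/\sigma$, and the identity follows from (10). Since $z_j$ is a smallest coordinate and $\Gamma$ is nondecreasing, $q_j\le1/m$. Thus $\langle u^j,u^l\rangle\ge\|q\|^2-q_j-q_l\ge-1/m$.

(iii) We first show that

$$\|z\|\le2\quad\text{and}\quad\sigma\le3m/r,\qquad\forall z\in Q.\tag{11}$$

Suppose that $\|z\|>2$. If $z_i>0$, then $\theta_i\ge\min\{r/2,rz_i/4\}$, so $\theta_i\|z\|^2\ge rz_i$. By (10), $\langle\nabla f_i^0(z),z\rangle>0$. This inequality also holds when $z_i\le0$, so $z\notin Q$.

For $z\in Q$, we therefore have $\theta_i\le\frac14+\frac r4(z_i)_+$. By (i), $\sum_i(z_i)_+\le\sum_i(z_i-\min_lz_l)\le r$. Hence $\sigma\le\frac2r(\frac54m+\frac14r^2)\le3m/r$, which proves (11).

Now let $z\in Q$ with $J=J(z)\ne\emptyset$. For $l\in J$,

$$\nabla\Psi_l(z)=V-\sigma u^l,\qquad V:=\sum_{i\notin J}\big(z_i-\min_kz_k\big)\gamma_i'\,(z+\hat e_i).$$

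Take $\xi\in\Sigma_{m-1}$ supported in $J$, and put $U=\xi-q$ and $a=\sum_l\xi_l\nabla\Psi_l(z)=V-\sigma U$. Both $V$ and $q$ are constant on $J$. Thus, for $j\in J$, we have $a_j=\min_{l\in J}a_l$ exactly when $\xi_j=\max_l\xi_l$. For such a $j$,

$$\langle U,u^j\rangle-\|U\|^2=\sum_l\xi_l(\xi_j-\xi_l)\ge0.$$

Also, $\|U\|\ge1/(2\sigma)$, because $\langle z,U\rangle=-1/\sigma$. For $i\notin J$,

$$-\langle z+\hat e_i,u^j\rangle=1/\sigma+q_i\ge\|z+\hat e_i\|/(3\sigma).$$

Combining these estimates with (11), we obtain

$$-\langle a,u^j\rangle\ge\frac{\|V\|+\sigma\|U\|}{3\sigma}\ge\frac r{9m}\max\Big\{\|a\|,\frac12\Big\}.$$

Since $\|u^j\|\le2$, the vectors $a$ are bounded away from zero. So the Mangasarian–Fromovitz condition holds, and every unit normal has the form $\nu=a/\|a\|$. This proves the stated inequality. By Taylor's formula for the $\Psi_l$, there is $c$ such that $\langle\nu,z'-z\rangle\le c\|z'-z\|^2$ for all $z,z'\in Q$ and all unit normals $\nu$ at $z$. Hence $Q$ has positive reach [16, Theorem 4.18]. □

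From now on, $\varepsilon>0$ is small, and the constants in $O(\cdot)$ depend only on $m$. Put $D=d(\cdot,Q)$. By [16, Theorem 4.8], there is $R>0$ with the following properties. On $\{D<R\}$, the nearest point map $\pi$ onto $Q$ is single-valued, and $\nabla(D^2/2)=I-\pi$. For $s<R$, the map $\pi$ is Lipschitz on $\{D\le s\}$ with constant $R/(R-s)$.

**Lemma 5.2** *There is a symmetric function $h$ whose gradient is Lipschitz and vanishes on $Q$, such that $-O(\varepsilon)I\preceq\nabla^2h\preceq82rI$ almost everywhere, and*

$$\nabla^2h\succeq82r\,\nabla D\,\nabla D^\top-O(\varepsilon)I\quad\text{a.e. on }\{0<D<\varepsilon\}.$$

*Proof* Write $\nu=\nabla D$. Almost everywhere on $\{0<D<R/2\}$, we have $I-\nabla\pi=\nu\nu^\top+D\nabla^2D$ and $(\nabla^2D)\nu=0$. Since $\pi$ is monotone, $0\preceq\nabla\pi\preceq\frac R{R-D}I$. Hence

$$-\tfrac2RI\preceq\nabla^2D\preceq(I-\nu\nu^\top)/D.$$

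Let $\chi'$ be continuous, equal to $82rs$ for $s\in[0,\varepsilon]$, affine on $[\varepsilon,R/2]$, and zero afterwards. Put $h=\chi(D)$. Near $Q$ we have $\nabla h=82r(I-\pi)$, and off $Q$ we have $\nabla^2h=\chi''(D)\nu\nu^\top+\chi'(D)\nabla^2D$ wherever $D<R/2$. The bounds follow from $0\le\chi'(s)\le82r\min\{s,\varepsilon\}$ and $-O(\varepsilon)\le\chi''\le82r$. □

The last ingredient is the proximal map of the penalty used in the clustered lasso [17]:

$$Tx=\operatorname*{argmin}_{y\in E}\Big\{\tfrac12\|y-x\|^2+\varepsilon^3\sum_{j<l}|y_j-y_l|\Big\}.$$

This map is monotone and nonexpansive, commutes with permutations, and satisfies $Tx=x+O(\varepsilon^3)$.

**Lemma 5.3** (i) *$E$ is a finite union of polyhedra on each of which $T$ is affine. On each of them, the linear part $\Pi$ of $T$ averages over the blocks of a partition of the indices, and $\Pi Tx=Tx$.*

(ii) *If $x$ is constant on a set $N$ of indices, and $v\in E$ is supported in $N$ with $\|v\|\le\varepsilon^3$, then $T(x+v)=Tx$.*

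(iii) *If $\psi$ is symmetric and $C^1$, then $\nabla(\psi\circ T)=(\nabla\psi)\circ T$. If, in addition, $\psi+c\|\cdot\|^2$ is convex for some $c\ge0$, then so is $\psi\circ T+c\|\cdot\|^2$.*

*Proof* We have $y=Tx$ if and only if $x_j-y_j=\varepsilon^3\sum_ls_{jl}$ for all $j$, for an antisymmetric matrix with $s_{jl}\in\partial|\cdot|(y_j-y_l)$.

(i) Fix the ties and the ordering of the coordinates of $y$. Averaging the equations over each block of ties gives $y=\Pi x+\text{const}$. The closure of the corresponding set of points $x$ is a polyhedron, and the identities extend to it by continuity.

(ii) The vector $y=Tx$ is constant on $N$. Averaging over the permutations of $N$, we may assume that $s_{jl}=0$ for $j,l\in N$. Replacing these entries by $(v_j-v_l)/(\varepsilon^3|N|)$ shows that $y=T(x+v)$.

(iii) By symmetry, $\Pi\nabla\psi(Tx)=\nabla\psi(Tx)$ on each polyhedron. So the gradient formula holds almost everywhere, and then everywhere because its right-hand side is continuous. For $x,x'$ in the same polyhedron,

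$$\langle\nabla\psi(Tx)-\nabla\psi(Tx'),x-x'\rangle=\langle\nabla\psi(Tx)-\nabla\psi(Tx'),Tx-Tx'\rangle\ge-2c\|x-x'\|^2.$$

Subdividing segments gives the convexity. □

We can now match the lower bound of Theorem 4.1.

**Theorem 5.1** *For every $n\ge1$, there is a $90(n+1)^{1/3}$-conditioned $F:\mathbb R^n\to\mathbb R^{n+1}$ with $\mathrm{LWSE}_F^1=\mathrm{WE}_F$.*

*Proof* Define

$$f_i(x)=\tfrac12\|x\|^2-(r+\varepsilon^2)x_i+\Theta\big(\tfrac12\|Tx\|^2+x_i\big)+h(Tx).$$

By Lemma 5.3, the third term is convex. Its Hessian is $\theta\,\Pi+\theta'(Tx+\hat e_i)(Tx+\hat e_i)^\top$ almost everywhere. Where $\theta'\ne0$, we have $\|Tx+\hat e_i\|^2\le9+O(\varepsilon^3)$, so this Hessian has norm at most $3r$. Together with Lemma 5.2, this shows that $\nabla f_i$ is Lipschitz with constant $1+85r$ and strongly monotone with constant $1-O(\varepsilon)$. Thus $F$ is $90r$-conditioned for small $\varepsilon$.

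Fix $\lambda\in\Sigma_{m-1}$. Let $x$ and $z^0$ minimize $f_\lambda$ and $f^0_\lambda$, respectively, and put $N=\{j:\lambda_j=0\}$. We check the assumption of Proposition 3.2 at $x$, with $c=0$.

*The critical cone.* Since $\nabla h(z^0)=0$, we have $\nabla f_i(z^0)=\nabla f_i^0(z^0)+O(\varepsilon^2)$. Consequently,

$$x=z^0+O(\varepsilon^2),\qquad\nabla f_i(x)=\nabla f_i^0(z^0)+O(\varepsilon^2).$$

By Lemma 5.1(ii) and the compactness of $Q$, the map $v\mapsto(\langle\nabla f_i(x),v\rangle)_i$ is an isomorphism of $E$ onto $\lambda^\perp$, with uniformly bounded inverse. For $j\in N$, let $w^j$ be the preimage of $-(r-\theta_j(z^0))e_j$. Then

$$C(x)=\operatorname{cone}\{w^j:j\in N\},\qquad w^j=u^j(z^0)+O(\varepsilon^2).\tag{12}$$

If $N=\emptyset$, then $C(x)=\{0\}$ and there is nothing to check. Assume that $N\ne\emptyset$. The permutations of $N$ fix $x$ and $z^0$, and permute the $w^j$. Hence $w^j-w^l$ is a multiple of $e_j-e_l$, and the mean $\bar w$ of the $w^j$ is constant on $N$.

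*The position of $y:=Tx$.* Put $\vartheta_i=\theta(\frac12\|y\|^2+x_i)$ and $\bar\vartheta=\sum_i\lambda_i\vartheta_i$. The equation $\nabla f_\lambda(x)=0$ reads

$$x+\bar\vartheta\,Tx+\nabla h(Tx)=\sum_i\lambda_i(r+\varepsilon^2-\vartheta_i)\hat e_i.\tag{13}$$

The coordinates of the right-hand side are smallest on $N$. The map $I+\bar\vartheta T+\nabla h\circ T$ is strongly monotone and commutes with permutations. By (9) and its converse, every $j\in N$ indexes a smallest coordinate of both $x$ and $y$.

We claim that $y\notin Q$. Otherwise $\nabla h(y)=0$, and (13) gives, for $j\in N$ and all $i$,

$$(1+\bar\vartheta)(y_i-y_j)=\lambda_i\big(r+\varepsilon^2-\theta_i(y)\big)+O(\varepsilon^3).$$

Multiplying by $\gamma_i(y)$ and summing, we get

$$(1+\bar\vartheta)\Psi_j(y)\ge1+\bar\vartheta+\varepsilon^2/r-O(\varepsilon^3).$$

Thus $\Psi_j(y)>1$, contradicting Lemma 5.1(i).

It follows that $0<D(y)=O(\varepsilon^2)$, so $D(y)<\varepsilon$. Put $z=\pi(y)=z^0+O(\varepsilon^2)$ and $\nu=\nabla D(y)=(y-z)/D(y)$. Since $z$ is a boundary point of $Q$, the set $J(z)$ is nonempty. Applying (9) to $\pi$ shows that $N\subset J(z)$. As $z$ is constant on $J(z)$, each $j\in N$ minimizes $\nu_l$ over $l\in J(z)$. In particular, $\nu$ is constant on $N$, so $\langle\nu,\bar w\rangle=\langle\nu,w^j\rangle$. By (12) and Lemma 5.1(iii),

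$$\langle\nu,\bar w\rangle^2\ge\frac{r^2}{81m^2}-O(\varepsilon^2).\tag{14}$$

*The angle condition.* Let $v=\sum_{j\in N}t_jw^j$, where $t_j\ge0$ and $t=\sum_jt_j$ is small. Put $\psi=f_\lambda-\frac12\|\cdot\|^2$. The vector $\nabla\psi(x')$ depends only on $Tx'$ and on the coordinates of $x'$ outside $N$. By Lemma 5.3(ii), $\nabla\psi(x+v)=\nabla\psi(x+t\bar w)$. This vector and $\nabla\psi(x)$ are constant on $N$. Hence, for $l\in N$,

$$\langle\nabla f_\lambda(x+v),w^l\rangle=\langle v,w^l\rangle+\langle\nabla\psi(x+t\bar w)-\nabla\psi(x),\bar w\rangle.\tag{15}$$

By (12) and Lemma 5.1(ii), the first term is at least $-t(1/m+O(\varepsilon^2))$.

For small $t$, the segment $[x,x+t\bar w]$ lies in one polyhedron of Lemma 5.3(i). There $\Pi y=y$, and so $\Pi\nu=\nu$ by the symmetry of $D$. Since $\psi-h\circ T$ is convex, the second term in (15) is at least

$$\langle\nabla h(y+t\Pi\bar w)-\nabla h(y),\Pi\bar w\rangle\ge t\big(82r\langle\nu,\bar w\rangle^2-O(\varepsilon)\big).$$

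The last inequality holds for small $t$ by Lemma 5.2 and the continuity of $\nabla D$ at $y$. Using (14) and $r^3=m$, we conclude that

$$\langle\nabla f_\lambda(x+v),w^l\rangle\ge t\Big(\frac1{81m}-O(\varepsilon)\Big)\ge0,$$

once $\varepsilon$ is below a threshold depending only on $m$. By (12), $-\nabla f_\lambda(x+v)\in K(x)$ for all small $v\in C(x)$. Proposition 3.2 now gives $x\in\mathrm{LWSE}^1_F$. □

Repeating an objective changes neither $\varphi$ nor $\mathrm{WE}_F$. Theorems 4.1 and 5.1 therefore give the following result.

**Corollary 5.1** *Let $n+1\le m\le n+\sqrt n$. The infimum of those $\kappa$ for which some $\kappa$-conditioned $F:\mathbb R^n\to\mathbb R^m$ satisfies* (P) *lies between $m^{1/3}/3$ and $90\,m^{1/3}$. The same holds with* (P) *replaced by $\mathrm{LWSE}^1_F=\mathrm{WE}_F$.*

*Remark 5.1* The bound of Theorem 4.2(i) fails for general $\kappa$-conditioned problems. Given $F$ and $\tilde F$ with components in $\mathcal S_\kappa$, consider all the objectives $f_i(x)+\tilde f_j(\tilde x)$. Their weakly efficient set is $\mathrm{WE}_F\times\mathrm{WE}_{\tilde F}$, and their function $\varphi$ is the sum of those of $F$ and $\tilde F$. So order one is preserved. If $k=\lfloor(\kappa/90)^3\rfloor-1\ge1$, then Theorem 5.1, applied to blocks of dimension at most $k$, gives order one everywhere with at most $(k+1)^{\lceil n/k\rceil}$ objectives. For large fixed $\kappa$ and $n\to\infty$, this is smaller than $(1+1/\kappa)^{n/2}$.

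## 6 Conclusions

For objectives with globally Lipschitz and strongly monotone gradients, the order two obtained in [7] is optimal at every weakly efficient point when $m\le n$. It remains optimal at some point whenever (7) fails. The order can be lowered to one everywhere, and we have determined what this requires in two extreme cases. With $n+1$ objectives, the condition number must be of order at least $n^{1/3}$, and this order suffices. With condition number one, the least number of objectives is $2^{n/2+O(\log n)}$.

The case of a fixed $\kappa>1$ remains open. There, Theorem 4.1 gives only a linear lower bound on the number of objectives, while our constructions use exponentially many.

## References

1. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. **31**, 1340–1359 (1993)
2. Bednarczuk, E.: Weak sharp efficiency and growth condition for vector-valued functions with applications. Optimization **53**, 455–474 (2004)
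3. Studniarski, M.: Weak sharp minima in multiobjective optimization. Control Cybern. **36**, 925–937 (2007)
4. Zhu, S.K.: Weak sharp efficiency in multiobjective optimization. Optim. Lett. **10**, 1287–1301 (2016)
5. Deng, S., Yang, X.Q.: Weak sharp minima in multicriteria linear programming. SIAM J. Optim. **15**, 456–460 (2004)
6. Hu, C., Yang, X.Q., Zheng, X.Y.: Uniform weak sharp minima for multiobjective optimization problems. SIAM J. Optim. **34** (2024)
7. Bianchi, M., Kassay, G., Pini, R.: On a sufficient condition for weak sharp efficiency in multiobjective optimization. J. Optim. Theory Appl. **178**, 78–93 (2018)
8. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333
9. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
10. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. arXiv:1904.03615
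11. Ball, K.M., Prodromou, M.: A sharp combinatorial version of Vaaler's theorem. Bull. Lond. Math. Soc. **41**, 853–858 (2009)
12. Ivanov, G., Naszódi, M.: Quantitative Steinitz theorem: a polynomial bound. arXiv:2212.04308
13. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
14. Lim, T., McCann, R.J.: On the cardinality of sets in $\mathbf R^d$ obeying a slightly obtuse angle bound. arXiv:2007.13871
15. Rogers, C.A.: Covering a sphere with spheres. Mathematika **10**, 157–164 (1963)
16. Federer, H.: Curvature measures. Trans. Am. Math. Soc. **93**, 418–491 (1959)
17. She, Y.: Sparse regression with exact clustering. Electron. J. Stat. **4**, 1055–1096 (2010)
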